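# Sharp Performance Bounds for Multi-Round Pooled RT-PCR Testing under Small Multiplicative LogNormal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled testing searches for $s$ infected samples among $p$ by testing mixtures of samples. In quantitative RT-PCR, the reading of a pool is its viral load multiplied by a lognormal factor, whose logarithm has standard deviation $\kappa$. Performance bounds for this noise model have been derived for the Lasso, which works in a single round. Each round takes hours, so it is important to know how many tests a further round can save. We answer this question in the limit of small noise.

We allow arbitrary unknown viral loads, pools of any size made from equal portions, and $o(s)$ misclassified samples. We let $s$ and $p/s$ tend to infinity with $\kappa$ fixed, and write the least number of tests for $r$ rounds as $s\ln(p/s)/C_r$. With $\ell_1=\ln(1/\kappa)$ and $\ell_{j+1}=\ln \ell_j$, we prove that, as $\kappa\to0$,

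$$C_2=\tfrac12\ell_1+c_*+o(1),\qquad C_r=\tfrac12(\ell_1+\ell_2-\ell_r-1)+c_*+o(1)\quad\text{for fixed } r\ge3,$$

and that $C_\infty=\frac12(\ell_1+\ell_2)+c_*+o(1)$ when the number of rounds is unrestricted. Here $c_*\approx0.606$ is an explicit constant. For every fixed $\kappa>0$, we also prove that not knowing the viral loads costs at most one round.

## 1. Introduction

An RT-PCR machine reports the number of amplification cycles after which the fluorescence of a sample crosses a threshold. This number is an affine function of the logarithm of the viral load. A Gaussian error in the cycle count therefore becomes a multiplicative lognormal error in the load [2].

When few people are infected, mixing samples into pools saves many tests. Dorfman's method [3] takes two rounds. Compressed sensing methods such as Tapestry [2] take one, which is attractive because a round lasts several hours. Das, Ninan, Bhaskar and Rajwade [1] justified the Lasso in this one-round setting by proving error bounds for Bernoulli pooling matrices under a linearized form of the noise. Their bounds concern particular estimators. They do not say how many tests the noise model itself demands, or how much is lost by insisting on few rounds.

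For yes/no readings and $s=p^\theta$, the answer is known. A test carries at most one bit, and one round already attains this rate if $o(s)$ errors are tolerated [4]. Quantitative readings raise two new difficulties. A strong positive hides any weak positive in its pool. Moreover, a reading can take arbitrarily many distinguishable values, so counting the outcomes does not bound the information per test by any constant.

In this paper, we determine the information per test for each fixed number of rounds $r\ge2$, and for unrestricted adaptivity, up to an additive error that vanishes with the noise level. The results use the exact lognormal model, hold for the worst viral loads, and are asymptotic in the population size. They show that two rounds are optimal to first order. They also show that no fixed number of rounds is optimal to within a constant: each further round replaces the remaining loss by roughly its logarithm.

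Masking by strong positives is studied in tropical group testing [5,6], where a pool reports its strongest member, and in semi-quantitative testing [7]. A two-stage method for RT-PCR appears in [8]. Non-adaptive testing with additive Gaussian noise is analyzed in [9]. We are not aware of matching bounds for adaptive testing under multiplicative noise.

Lastly, we note the origin of our tools. The link between adaptive quantitative testing and multiple-access channels with feedback is classical; see [10]. Our upper bounds on $C_r$ use the dependence balance idea of Hekstra and Willems [11], which was developed for many Gaussian users in [12,13,14]. A doubly logarithmic feedback gain was found for the Gaussian channel by Kramer [15]. Those Gaussian schemes need real-valued inputs, whereas a sample is either in a pool or not. Our scheme builds on decoding through feedback [16], cooperation through correlated codewords [17], channel simulation by rejection sampling [18], and random coin weighing [19]. The new elements are a dependence balance that is sharp round by round, a scheme with binary inputs that meets it, and the treatment of unknown loads.

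## 2. Theory

### 2.1 Problem Formulation

Let $\boldsymbol x^*\in[0,\infty)^p$ be the vector of viral loads, with support $\mathcal S$ of size at most $s$. Nothing is assumed about the non-zero values. A pool is a vector $\boldsymbol A^j\in\{0,1\}^p$, and its reading is

$$y_j=(\boldsymbol A^j\boldsymbol x^*)\,e^{\kappa W_j},\qquad W_j\sim\mathcal N(0,1)\text{ independent}.\tag{1}$$

This is the model of [1,2] with $\kappa=\sigma\ln(1+q_a)$, where $\sigma$ is the standard deviation of the cycle count and $q_a$ is the amplification factor.

An *$r$-round strategy* knows $p,s,\kappa$ and may be randomized. It chooses the pools of each round, and their number, from the readings of earlier rounds. It finally outputs a set $\hat{\mathcal S}$. The value $r=\infty$ means that the number of rounds is unrestricted.

Fix any sequence of pairs $(p,s)$ with $s\to\infty$ and $p/s\to\infty$. The *capacity* $C_r=C_r(\kappa)$ is the supremum of all $R$ for which there are $r$-round strategies that use at most $s\ln(p/s)/R$ pools and satisfy

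$$\sup_{\boldsymbol x^*}\ \mathbb E\,|\hat{\mathcal S}\,\triangle\,\mathcal S|=o(s).\tag{2}$$

Information is measured in nats.

Let $\varphi_t$ be the density of $\mathcal N(0,t^2)$. Let $\bar\varphi_t(z)=\sum_{j\in\mathbb Z}\varphi_t(z+j)$ be its periodization, with entropy $\bar h(t)=-\int_0^1\bar\varphi_t\ln\bar\varphi_t$. Define

$$c_*:=\max_{t>0}\Big\{\bar h(t)-\tfrac12\ln t\Big\}.\tag{3}$$

The maximum is attained at some $t_*$, because $\bar h$ is continuous and $\bar h(t)\le\min\{0,\frac12\ln(2\pi et^2)\}$. For small $\kappa$ we put

$$\ell=\ell_1:=\ln(1/\kappa),\qquad \ell_{j+1}:=\ln\ell_j,\qquad \Gamma:=\tfrac12\ell+c_*.$$

### 2.2 Testing methods

Our first round is small. It divides the samples into bins, most of which contain at most one infected sample, and it measures the load of each positive bin. Such a bin can then be regarded as a *sender*, whose message is the position of its infected sample. The tester can make a sender transmit any binary function of its message, by pooling the positions at which that function equals 1.

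This leads to the following channel. There are $L$ senders with independent messages, uniform on a set of size $Q\ge2$. In each use, sender $i$ transmits a bit $B_i$. The bit may depend on its own message, on public randomness and on the outputs of earlier rounds. The output is

$$Y=Ne^{\kappa W},\qquad N=\sum_iB_i.\tag{4}$$

A code with at most $m$ uses has rate $L\ln Q/m$. Its *error* is the expected fraction of wrongly decoded messages. Let $D_r$ be the limit, as $\delta\downarrow0$, of the supremum of the rates of $r$-round codes with error at most $\delta$. The supremum ranges over all $L,Q,m$.

The following picture guides the proofs. If the senders act independently, the variance of $N$ is at most its mean, and the best test yields about $\Gamma$ nats. If the variance is $\gamma\gg1$ times the mean, the test can yield $\frac12\ln\gamma$ more. This requires the senders to be correlated given the earlier readings, and it uses up about $\gamma/2$ nats of dependence between them. Each test can also create about $\ell/2$ nats of dependence, but this becomes available only in the next round.

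### 2.3 Performance Bounds

The proofs of both theorems are in the Supplemental Material.

**Theorem 1 (Unknown loads cost at most one round).** *Fix $\kappa>0$, and let $s\to\infty$ and $p/s\to\infty$.*

*(a) For every $r\ge2$ we have $D_{r-1}\le C_r\le D_r$, and $C_\infty=D_\infty$. These statements also hold if all non-zero loads are known to equal 1.*

*(b) Any strategy satisfying (2) can be extended by two rounds and $o(s\ln(p/s))$ pools so that it finds $\mathcal S$ exactly with probability $1-o(1)$. The extension also returns $\hat{\boldsymbol x}$ with $\|\hat{\boldsymbol x}-\boldsymbol x^*\|_2/\|\boldsymbol x^*\|_2\to0$ in probability, uniformly over $\boldsymbol x^*\neq \boldsymbol 0$.*

**Theorem 2 (Capacity for each number of rounds).** *In the setting of Sec. 2.1, as $\kappa\to0$,*

$$C_2=\tfrac12\ell_1+c_*+o(1),\tag{5}$$

$$C_r=\tfrac12(\ell_1+\ell_2-\ell_r-1)+c_*+o(1)\qquad\text{for each fixed }r\ge3,\tag{6}$$

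$$C_\infty=\tfrac12(\ell_1+\ell_2)+c_*+o(1).\tag{7}$$

*The error terms are bounded independently of the sequence $(p,s)$.*

**Comments on Theorems 1 and 2:**

1. The proof also gives the crude bound $C_1\le2+2\ln2$ for every $\kappa$. Hence, as $\kappa\to0$, the second round reduces the number of tests by an unbounded factor, while $C_2/C_\infty\to1$. Nevertheless $C_{r+1}-C_r\to\infty$ for every fixed $r$.

2. In the scheme attaining (5), a pool contains about $t_*/\kappa$ infected samples of nearly equal load. The reading error is then about a quarter of one such load. The constant $c_*$ balances the larger spread of the count in a bigger pool against the loss of the ability to resolve single samples.

3. Larger noise can be simulated from smaller noise, so $C_\infty$ is finite for every $\kappa>0$. By Theorem 1, it does not depend on the sequence $(p,s)$. It is also the capacity for exact recovery with vanishing RRMSE (relative root mean-squared error), the error measure used in [1].

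4. The limit in $p$ is taken before the limit in $\kappa$. The model has no detection limit and no cap on pool size. The codes are very long and are not proposed as laboratory protocols.

## 3. Numerical Values

Numerical evaluation of (3) gives $t_*\approx0.24$ and $c_*\approx0.606$. No proof uses these values. The simulations in [1] take $\sigma=0.05$ and $q_a=0.95$, so that $\kappa\approx0.033$. The main terms of (5) then come to about $3.3$ bits per test, with about seven infected samples per pool. This is only an illustration, since we do not bound the $o(1)$ terms at any particular $\kappa$.

## 4. Conclusion

We have determined, in the small-noise limit, how the number of pooled RT-PCR tests depends on the number of rounds when the viral loads are arbitrary. The first round removes the effect of masking. The second delivers the leading term of the capacity. Later rounds help by creating and then spending dependence between the locations of the infected samples. An explicit formula for $C_r(\kappa)$ at fixed $\kappa$ remains open, as does the effect of a detection limit.

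---

# Supplemental Material

## S1. Preliminaries

We write $H$ for entropy, $h$ for differential entropy and $h_2$ for binary entropy. We use the following standard facts.

**(F1)** If $J$ is integer-valued and $\hat J$ is a real function of $Z$, then
$$H(J\mid Z)\le\tfrac12\ln\!\big(2\pi e\,(\mathbb E(J-\hat J)^2+\tfrac1{12})\big).$$
If also $J\ge0$, then $H(J)\le1+\ln(1+\mathbb EJ)$. A binomial variable with variance $v\to\infty$ has entropy $\frac12\ln(2\pi ev)+o(1)$.

**(F2)** If $U=(U_i)$ has independent coordinates, then $\sum_iI(U_i;Z)\le I(U;Z)$.

**(F3) Random coding** [20, Chs. 3–4]. Let $X_1,\dots,X_K$ be i.i.d. given $\Theta$, and let $Y$ be the output of a memoryless channel that is symmetric in these inputs. Suppose that the decoder knows an i.i.d. sequence of copies of $\Theta$, and that $K$ codebooks are drawn independently from the conditional input law. If each rate is below $I(X_1,\dots,X_K;Y\mid\Theta)/K$, then any fixed messages are decoded correctly with probability tending to 1 as the length grows.

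The usual conditions on subsets of senders hold here because $j\mapsto I(X_1,\dots,X_j;Y\mid X_{j+1},\dots,X_K,\Theta)$ is concave and vanishes at $0$. Real alphabets are allowed.

**(F4)** [21] If $z$ has at least $d$ non-zero entries and $c$ has independent Bernoulli$(1/2)$ entries, then $\langle c,z\rangle$ takes each value with probability at most $d^{-1/2}$.

We also use that $\ln\bar\varphi_t$ is Lipschitz, uniformly for $t$ in compact subsets of $(0,\infty)$.

## S2. Proof of Theorem 1

In this section $\kappa$ is fixed and limits are taken along the sequence $(p,s)$.

### S2.1 The bound $C_r\le D_r$

Take $s$ disjoint blocks of $Q=\lfloor p/s\rfloor$ samples. In block $i$, give load 1 to the sample at a uniformly random position $U_i$. A testing strategy is now a code for (4) with $L=s$. Message $U_i$ is recovered whenever $\hat{\mathcal S}$ is correct on block $i$, so (2) makes the error $o(1)$. Only loads equal to 1 were used.

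### S2.2 The bound $C_r\ge D_{r-1}$

The argument includes $r=\infty$. Fix $0<R<D_{r-1}$ and $\varepsilon>0$, and let $\delta>0$ be small in terms of $\varepsilon$.

*A code for nearly equal loads.* Choose an $(r-1)$-round code $\mathscr A$ with parameters $L,Q,m$, rate at least $R$ and error at most $\delta$. Permute the senders and shift their messages using public randomness. Then each sender fails with probability at most $\delta$, whatever the messages.

Put $\zeta=\min\{1,\delta\kappa/(2m)\}$. Suppose that the log-loads of the senders are within $2\zeta$ of a known common value. After rescaling, each reading is within total variation distance $2\zeta/\kappa$ of (4). Each sender therefore fails with probability at most $2\delta$.

*A code for widely separated loads.* The one-round code $\mathscr B$ has $L'$ senders and $Q'=\lceil L'/\delta\rceil$ pools. Each sender enters only the pool indexed by its randomly shifted message. Choose $L'$ so large that $L'\ln Q'/Q'\ge R$.

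Suppose that the log-loads have estimates, accurate to within 1, which differ pairwise by at least $\Delta$. Attribute each non-zero reading to the sender whose estimate is nearest to its logarithm. This identifies the strongest member of the pool whenever $\kappa|W|+\ln L'+1<\Delta/2$. Choose $\Delta$ so that this holds in all $Q'$ pools with probability at least $1-\delta$. A sender shares its pool with probability at most $\delta$. So each sender again fails with probability at most $2\delta$.

*The first round.* Let $u=\lceil(\ln(p/s))^{1/3}\rceil$. Divide the samples at random into $su$ bins of nearly equal size, and test each bin $u$ times. This takes $o(s\ln(p/s))$ pools and identifies the positive bins.

Estimate the log-load of each positive bin by averaging. Call the bin *good* if it contains exactly one infected sample and its estimate is accurate to within $\zeta$. The expected number of infected samples outside good bins is at most $2s/u+s\kappa^2/(u\zeta^2)=o(s)$.

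*Grouping the bins.* Divide the real line into cells of width $\zeta$. From the positive bins whose estimates lie in a given cell, form as many groups of $L$ as possible. These groups will use $\mathscr A$.

Fewer than $L$ bins remain in each cell. Sort all remaining bins by their estimates. Two bins that are $E=L(\lceil\Delta/\zeta\rceil+2)$ places apart have estimates differing by at least $\Delta$. Cut the sorted list into runs of length $EL'$, and split each run into $E$ progressions of step $E$. These groups will use $\mathscr B$.

Fewer than $EL'$ bins are left unused. Since group sizes are constant, the expected number of infected samples that are not in a group consisting of good bins is $o(s)$.

*The remaining rounds.* Consider a group whose code has $Q$ messages per sender. Label the samples of each bin with words of length $\nu$ over $Q$ symbols, at pairwise distance more than $6\delta\nu$. Greedy selection provides at least $Q^{\nu(1-6\delta-h_2(6\delta)/\ln2)}$ such words. For small $\delta$ we can thus take $\nu\to\infty$ with $\nu\ln Q\le(1+\varepsilon)\ln(p/s)$.

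Run $\nu$ independent copies of the group's code in parallel, one for each symbol. In a group of good bins, the failures of a sender in different copies are independent and have probability at most $2\delta$. With probability $1-o(1)$ there are at most $3\delta\nu$ failures, and the nearest label is then correct.

Output one sample from each bin that was used. This gives (2), with at most $(1+\varepsilon+o(1))\,s\ln(p/s)/R$ pools. Part (a) follows.

### S2.3 Part (b)

By Markov's inequality there is an integer $s'=o(s)$, $s'\ge1$, such that $|\hat{\mathcal S}\triangle\mathcal S|\le s'$ with probability $1-o(1)$. Assume this event.

Form $\lceil2e(s'+1)\ln(p/s)\rceil$ pools, each containing every sample outside $\hat{\mathcal S}$ independently with probability $1/(s'+1)$. Discard all samples that appear in a pool with reading zero. A given pool discards a given healthy sample outside $\hat{\mathcal S}$ with probability at least $1/(e(s'+1))$. So the expected number of such samples that survive is at most $p(s/p)^2=o(s)$.

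With probability $1-o(1)$, at most $3s$ samples remain, and they include all of $\mathcal S$. Test each of them individually $u$ times and take the geometric mean. The result is $\hat x_i=x_i^*e^{\kappa W_i'/\sqrt u}$ with $W'_i$ standard normal. The support is exact, and $\mathbb E(\hat x_i-x_i^*)^2=o(1)(x_i^*)^2$ uniformly. ∎

## S3. Proof of the Upper Bounds in Theorem 2

From now on, $\kappa$ is small and $o(1)$ refers to $\kappa\to0$ unless stated otherwise.

### S3.1 A bound for one pool

The following lemma introduces an auxiliary observation $Z$. It reduces the variance of the count to at most its mean, and in doing so it necessarily reveals information about individual senders.

**Lemma S1.** *There is $\eta=\eta(\kappa)\to0$ with the following property. Let $(U_i)$ be finitely many discrete variables with any joint law, let $B_i=f_i(U_i)\in\{0,1\}$, and let $N,Y$ be as in (4). The law of $N$ determines a number $G\ge0$ and a channel $N\mapsto Z$, with noise independent of $W$, such that*

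*(i) $I(N;Z)\le\frac12\ln(1+2G)$;*

*(ii) $\sum_iI(U_i;Z)\ge(1-\eta)G$;*

*(iii) $I(N;Y\mid Z)\le\Gamma+\eta+\kappa^{1/4}G$.*

**Proof.** Let $\lambda=\mathbb EN$. If $\lambda<\kappa^{-1/3}$, take $G=0$ and $Z=0$. Then (F1) gives $H(N)\le\ell/3+2\le\Gamma$.

Now assume $\lambda\ge\kappa^{-1/3}$. Let $\tilde N$ be $N$ clipped to the interval $[\lfloor(1-1/\ell)\lambda\rfloor,\lceil(1+1/\ell)\lambda\rceil]$, and let $X=\tilde N-\lambda$. Then $|X|\le2\lambda/\ell$ and $(N-\lambda)X\ge X^2$. With $W'$ an independent standard normal variable, define

$$\gamma=\max\{1,\mathbb EX^2/\lambda\},\qquad G=\frac{\gamma-1}2,\qquad b=1-\frac1\gamma,\qquad Z=\frac{bX}{\lambda}+\sqrt{\frac b\lambda}\,W'.$$

*Proof of (i) and (ii).* Both are trivial if $\gamma=1$. Otherwise $\mathbb EX^2=\gamma\lambda$. The signal-to-noise ratio of $Z$ is then at most $b\gamma=2G$, which gives (i).

The Donsker–Varadhan inequality with test function $B_iZ$, followed by $\ln x\le x-1$, gives

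$$I(U_i;Z)\ge\mathbb E[B_iZ]-\mathbb EB_i\cdot\mathbb E[e^Z-1].$$

Summing over $i$, we obtain

$$\sum_iI(U_i;Z)\ge\mathbb E[(N-\lambda)Z]-\lambda\,\mathbb E[e^Z-1-Z].$$

The first term is at least $b\gamma=2G$. Also $\mathbb EZ^2=(b^2\gamma+b)/\lambda=2G/\lambda$.

The variable $Z$ is the sum of a term bounded by $2/\ell$ and an independent centered Gaussian of variance at most $\kappa^{1/3}$. Hence, uniformly,

$$\mathbb E[e^Z-1-Z]\le\tfrac12\mathbb E[Z^2e^{|Z|}]\le(1+o(1))\tfrac12\mathbb EZ^2.$$

This proves (ii).

*Proof of (iii).* Let $Y'=\tilde Ne^{\kappa W}$. Let $\Omega$ equal $N$ when $N\ne\tilde N$, and a blank symbol otherwise. Since $(\Omega,Y')$ determines $Y$,

$$I(N;Y\mid Z)\le H(\Omega)+I(\tilde N;Y'\mid Z).$$

Put $\omega=\mathbb P(N\ne\tilde N)$. On this event $|X|\ge\lambda/\ell$, so $\omega\le\ell^2\gamma/\lambda$. By (F1) and the inequality $\omega\ln(1/\omega)\le\omega\ln\lambda+1/\lambda$,

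$$H(\Omega)\le h_2(\omega)+\omega\big(1+\ln(1+\lambda/\omega)\big)\le3\omega(1+\ln\lambda)+2/\lambda\le\tfrac12\kappa^{1/4}\gamma.$$

The right side is $\kappa^{1/4}G+o(1)$. It remains to show that $I(\tilde N;Y'\mid Z)\le\Gamma+o(1)$.

The predictor $\hat N=\lambda(1+Z)$ satisfies

$$\mathbb E(\tilde N-\hat N)^2=\mathbb EX^2/\gamma^2+b\lambda\le\lambda.$$

Put $t=\kappa\lambda$. Fix constants $0<t_0<t_1$ with $\frac12\ln(2\pi et_0)\le c_*$ and $-\frac12\ln t_1\le c_*$. If $t\le t_0$, then (F1) gives $H(\tilde N\mid Z)\le\frac12\ln(2\pi e\lambda)+o(1)\le\Gamma+o(1)$.

Let $t>t_0$. Since $\tilde N/\lambda\to1$ uniformly,

$$\|Y'-\tilde N-tW\|_{L^2}=o(t),\qquad h(Y'\mid\tilde N)=\tfrac12\ln(2\pi et^2)+o(1).$$

Moreover, $h(Y'\mid Z)\le H(\lfloor Y'\rfloor\mid Z)+h(Y'\bmod1)$ and $\|\lfloor Y'\rfloor-\hat N\|_{L^2}\le\sqrt\lambda+2t+1$. By (F1),

$$I(\tilde N;Y'\mid Z)\le\ln\!\big((\kappa t)^{-1/2}+O(1)\big)+h(Y'\bmod1)+o(1).$$

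If $t\ge t_1$, this is at most $\Gamma+o(1)$, because $h(Y'\bmod1)\le0$. If $t_0<t<t_1$, periodicity gives

$$h(Y'\bmod1)\le-\mathbb E\ln\bar\varphi_t(Y'-\tilde N)=\bar h(t)+o(1).$$

The bound is then $\frac12\ell-\frac12\ln t+\bar h(t)+o(1)\le\Gamma+o(1)$. ∎

### S3.2 The distribution of loads and the first round

Use the blocks and positions $U_i$ of Sec. S2.1. Independently make each block *strong* with probability $\beta$. The infected sample has load $\Lambda$ in a strong block and load 1 in any other block.

Consider a strategy with at most $n$ pools. Modify the model so that a pool containing a strong positive ignores the weak positives. This changes the law of the experiment by at most $ns/(\Lambda\kappa)$ in total variation. We choose $\Lambda$ so large, depending on $p$ and $n$, that (2) is unaffected.

Let $\mathcal F_0$ contain:

- the randomness of the strategy;
- the set of strong blocks and the positions in them;
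- independent Gaussian variables that generate the readings of pools containing a strong positive.

Such pools reveal nothing further, and we treat them as empty. Let $U$ denote the positions in the weak blocks. They are independent and uniform given $\mathcal F_0$, and every pool now follows (4).

Let $\mathcal F_\tau$ contain $\mathcal F_0$, the readings up to round $\tau$, and any auxiliary observations introduced below. Put $I_\tau=I(U;\mathcal F_\tau\mid\mathcal F_0)$. Let $n_\tau$ be the expected number of pools in round $\tau$, so that $\sum_\tau n_\tau\le n$. By (2), (F2) and Fano's inequality in each weak block, the final value of $I_\tau$ satisfies

$$\liminf_{p\to\infty}\frac{I_{\rm final}}{s\ln(p/s)}\ge1-\beta.\tag{8}$$

The pools of round 1 are chosen independently of the strong positives. Suppose such a pool contains $\lambda Q$ samples from the blocks. It avoids all strong positives with probability at most $e^{-\beta\lambda}$. Given $\mathcal F_0$, its count of weak positives has mean at most $\lambda$. By (F1), the pool contributes at most

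$$e^{-\beta\lambda}\big(1+\ln(1+\lambda)\big)\le e^{-\beta\lambda}\big(1+\beta\lambda+\ln(1/\beta)\big)\le1+\ln(1/\beta).$$

Thus, for every $\kappa>0$ and $0<\beta<1$,

$$I_1\le n_1\big(1+\ln(1/\beta)\big).\tag{9}$$

Taking $\beta=1/2$ gives the bound on $C_1$ in Comment 1.

### S3.3 The later rounds

Define $a(\mu)=\frac{1+\mu}2\ln(1+1/\mu)-\frac12$. Then $a(\mu)\to0$ as $\mu\to\infty$, and $a(\mu)=\frac12\ln(1/\mu)-\frac12+o(1)$ as $\mu\to0$.

**Lemma S2.** *Fix $\mu_0$. For $\tau\ge2$ and $1/\ell\le\mu\le\mu_0$,*

$$I_\tau\le(1+\mu)I_{\tau-1}+n_\tau\big(\Gamma+a(\mu)+o(1)\big).\tag{10}$$

**Proof.** Pad the round to $n$ pools with empty pools, which carry no information. Before revealing any reading of this round, reveal $Z_1,\dots,Z_n$ in order. Obtain $Z_j$ and $G_j$ by applying Lemma S1 to pool $j$, conditionally on $(\mathcal F_{\tau-1},Z_{<j})$. Put

$$\mathcal G=\mathbb E\sum_jG_j,\qquad \mathcal H=\mathbb E\sum_j\tfrac12\ln(1+2G_j).$$

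By (i), $I(U;Z_1,\dots,Z_n\mid\mathcal F_{\tau-1})\le\mathcal H$.

Given its count $N_j$, the reading $Y_j$ is independent of all the other variables of the round. Therefore

$$I(U;Y_j\mid\mathcal F_{\tau-1},Z_1,\dots,Z_n,Y_{<j})\le I(N_j;Y_j\mid\mathcal F_{\tau-1},Z_{\le j}).$$

By (iii),

$$I_\tau\le I_{\tau-1}+\mathcal H+n_\tau(\Gamma+\eta)+\kappa^{1/4}\mathcal G.\tag{11}$$

On the other hand, (ii), the chain rule and (F2) give

$$(1-\eta)\mathcal G\le\sum_iI(U_i;\mathcal F_{\tau-1},Z_1,\dots,Z_n\mid\mathcal F_0)\le I_{\tau-1}+\mathcal H.\tag{12}$$

Add $\mu$ times (12) to (11), and put $\mu'=\mu(1-\eta)-\kappa^{1/4}=(1-o(1))\mu$. Each non-empty pool then contributes at most $\Gamma+\eta$ plus

$$\sup_{G\ge0}\Big\{\frac{1+\mu}2\ln(1+2G)-\mu'G\Big\}\le\frac{1+\mu}2\ln\frac{1+\mu}{\mu'}-\frac12=a(\mu)+o(1).\qquad∎$$

### S3.4 Completing the upper bounds

For finite $r$, take $\beta=\ell^{-2}$. The factor $1-\beta$ in (8) then changes the bounds by only $o(1)$, and (9) reads $I_1\le n_1(1+2\ell_2)$.

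*Two rounds.* Fix a large $\mu$. For small $\kappa$ we have $(1+\mu)(1+2\ell_2)\le\Gamma$. So (10) gives $I_2\le n(\Gamma+a(\mu)+o(1))$. Letting $\mu\to\infty$ proves the upper bound in (5).

*A fixed number $r\ge3$.* Fix $\delta\in(0,1)$, and use $\mu_\tau=(1-\delta)\ell_{\tau-1}/\ell_1$ in round $\tau$. Iterating (10) bounds $I_r$ by a linear combination of $n_1,\dots,n_r$.

The coefficient of $n_r$ is

$$\Gamma+\tfrac12\big(\ell_2-\ell_r-1-\ln(1-\delta)\big)+o(1).\tag{13}$$

For $2\le\tau<r$, we have $a(\mu_\tau)=\frac12(\ell_2-\ell_\tau)+O(1)$ and $\prod_{j>\tau}(1+\mu_j)=1+(1-\delta+o(1))\ell_\tau/\ell_1$. The coefficient of $n_\tau$ is therefore

$$\Gamma+\tfrac12\ell_2-\big(\tfrac\delta2-o(1)\big)\ell_\tau.$$

This is smaller than (13), since $\ell_r=o(\ell_\tau)$. The coefficient of $n_1$ is $O(\ell_2)$, which is also smaller. Hence $I_r/n$ is at most (13). Letting $\delta\to0$ proves the upper bound in (6).

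*Unrestricted rounds.* Take $\beta=0$, and treat each pool as a round with its own auxiliary observation. Let $R=I_{\rm final}/n$ and $\bar G=\frac1n\mathbb E\sum_jG_j$. Parts (i) and (iii) of Lemma S1, with Jensen's inequality, give

$$R\le\Gamma+\eta+\tfrac12\ln(1+2\bar G)+\kappa^{1/4}\bar G.$$

Part (ii), the chain rule and (F2) give $(1-\eta)\bar G\le R$. Together these imply first $R\le(1+o(1))\ell/2$, and then $R\le\Gamma+\frac12\ln\ell+o(1)$. This proves the upper bound in (7). ∎

## S4. Proof of the Lower Bounds in Theorem 2

By Theorem 1, it suffices to construct codes for (4) that use rounds $2,\dots,r$. Put

$$\lambda=t_*/\kappa,\qquad q_0=1/\ell,\qquad g=\lceil\sqrt\ell\,\rceil,\qquad K=\lfloor\lambda/(gq_0)\rfloor,\qquad M=\lfloor e^{\ell-\sqrt\ell}\rfloor.$$

Note that $M(g+1)=o(\lambda)$. Let $H_j$ be the entropy of $\mathrm{Bin}(j,1/2)$. It is concave in $j$, so (F1) gives $H_g=\frac12\ln g+O(1)$ and $H_{g+1}-H_g=O(1/g)$.

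The code superimposes two layers. In the *lower layer*, small teams reveal the sums of their bits. This lets team members learn messages that the tester cannot yet decode. In the *upper layer*, the teams of the previous round use those messages to act in a correlated way.

### S4.1 Reading many sums at once

**Lemma S3.** *There are an integer $m$, a matrix $\boldsymbol\Phi\in\{0,1\}^{m\times M}$ and a decoder with the following properties. First,*

$$MH_{g+1}/m=(1+o(1))\,\ell/2.\tag{14}$$

*Second, let $S_1,\dots,S_M$ be independent $\mathrm{Bin}(g+1,1/2)$ variables, and let $\boldsymbol e$ be any random vector with $\mathbb E\|\boldsymbol e\|^2=O(m)$. From $\boldsymbol\Phi S+\boldsymbol e$, the decoder recovers all but an expected fraction $O(\ell^{-4})$ of the entries of $S$.*

**Proof.** For $\alpha\ge1$, comparison of volumes shows that at most $(7\alpha)^d$ points of $\mathbb Z^d$ have norm at most $\alpha\sqrt d$. Let

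$$\mathcal T=\Big\{z\in\{0,\dots,g+1\}^M:\ \big\|z-\tfrac{g+1}2\boldsymbol 1\big\|^2\le Mg\Big\}.$$

Chebyshev's inequality gives $\mathbb P(S\notin\mathcal T)=O(1/M)$. There are at most $(14\sqrt g)^M$ differences of elements of $\mathcal T$.

Put $d_0=Me^{-\sqrt\ell}$, and draw $\boldsymbol\Phi$ uniformly. If a difference $z$ has at least $d_0$ non-zero entries, then (F4) gives

$$\mathbb P\big(\|\boldsymbol\Phi z\|\le\ell^2\sqrt m\big)\le(7\ell^2)^md_0^{-m/2}.$$

Let $m$ be the least integer with $m\big(\frac12\ln d_0-\ln(7\ell^2)\big)>M\ln(14\sqrt g)$. Then (14) holds. By a union bound, some $\boldsymbol\Phi$ satisfies $\|\boldsymbol\Phi z\|>\ell^2\sqrt m$ for every such $z$.

Decode to the $z\in\mathcal T$ for which $\boldsymbol\Phi z$ is nearest to the observation. If $S\in\mathcal T$ and $\|\boldsymbol e\|\le\ell^2\sqrt m/2$, fewer than $d_0$ entries are wrong. The condition on $\boldsymbol e$ fails with probability $O(\ell^{-4})$, by Markov's inequality. ∎

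### S4.2 The input distribution of the upper layer

We use two kinds of pools.

- In a *plain* pool, $\gamma=1$, $J=0$ and $X\sim\mathrm{Bin}(\lfloor\lambda/q_0\rfloor,q_0)$.

- In a *boosted* pool, $\gamma\in[\ell^{2/3},\ell]$. Let $V$ be standard normal conditioned on $|V|\le\ell$, and put $q=q_0(1+V\sqrt{\gamma/\lambda})$. Given $q$, let $A_1,\dots,A_K$ be independent Bernoulli$(q)$ variables with sum $J$. Independently, let $X\sim\mathrm{Bin}(\lfloor\lambda\rfloor,q_0)$.

For a boosted pool, define $\iota=\mathbb E\,\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q_0))$.

**Lemma S4.** *Let $N=gJ+X+f$, where $f$ is an integer with $0\le f\le M(g+1)$. Uniformly in $\gamma$ and $f$, we have $N/\lambda\to1$ in $L^2$ and*

$$I(N;Y)\ge\Gamma+\tfrac12\ln\gamma-o(1).\tag{15}$$

*For a boosted pool, we also have*

$$K\iota+I(J;gJ+X\mid q)\le(1+o(1))\frac{\gamma}{2g}.\tag{16}$$

**Proof.** The mean of $N$ is $(1+o(1))\lambda$ and its variance is $O(\ell\lambda)$. This gives the first claim. It follows that $Y-N\to t_*W$ in $L^2$.

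For each $y$, the numbers $\varphi_{t_*}(y-j)/\bar\varphi_{t_*}(y)$ form a probability distribution on $j\in\mathbb Z$. Hence

$$H(N\mid Y)\le-\mathbb E\ln\frac{\varphi_{t_*}(Y-N)}{\bar\varphi_{t_*}(Y-N)}=\tfrac12\ln(2\pi et_*^2)-\bar h(t_*)+o(1).$$

For (15), it therefore suffices to prove that

$$H(N)\ge\tfrac12\ln(2\pi e\gamma\lambda)-o(1).\tag{17}$$

For a plain pool this is (F1).

For a boosted pool, observe that a uniform $q$ on $[0,1]$ would make $J$ uniform on $\{0,\dots,K\}$. Data processing for relative entropy thus gives

$$H(J)\ge\ln(K+1)+h(q)=\ln(Kq_0)+\tfrac12\ln(2\pi e\gamma/\lambda)-o(1).$$

By Fourier inversion, each residue of $X$ modulo $g$ has probability at most $1/g+e^{-8\operatorname{Var}(X)/g^2}=(1+o(1))/g$. Consequently

$$H(gJ+X)\ge H(X\bmod g)+H(J)\ge\ln g+H(J)-o(1).$$

Since $gKq_0=(1+o(1))\lambda$, this proves (17).

For (16), note that $q/q_0\to1$ uniformly and $q_0\to0$. Taylor's theorem gives $\iota\le(1+o(1))q_0\gamma/(2\lambda)$, so $K\iota\le(1+o(1))\gamma/(2g)$. Finally, by (F1),

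$$I(J;gJ+X\mid q)=H(gJ+X\mid q)-H(X)\le\tfrac12\ln(g\ell)+O(1)=o(\gamma/g).\qquad∎$$

### S4.3 The code

**Lemma S5.** *Fix $\delta\in(0,1)$. Let $\epsilon_2,\dots,\epsilon_r>0$ and $\gamma_2=1$. For $3\le\tau\le r$, let $\gamma_\tau\in[\ell^{2/3},\ell]$ satisfy*

$$\gamma_\tau\epsilon_\tau\le(1-\delta)\,\ell\,\epsilon_{\tau-1}.\tag{18}$$

*Then, uniformly in $r$ and these parameters,*

$$D_{r-1}\ge\Gamma+\frac{\sum_\tau\epsilon_\tau\ln\gamma_\tau}{2\sum_\tau\epsilon_\tau}-o(1).$$

**Proof.** Round $\tau$ has $n_\tau=\epsilon_\tau n$ pools, arranged in blocks of $m$. We let $n\to\infty$ with $\kappa$ fixed, so rounding is immaterial. Rates given by mutual informations are approached from below. All codebooks are public and use independent randomness.

Each round has its own $M$ *leaders*. Each leader has $K$ *teams*, and a team consists of that leader and $g$ *relays* belonging to no other team. Each round also has its own *free senders*, as many as there are Bernoulli summands in $X$. All these senders are distinct.

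We analyze the ideal process in which every step uses the true values from earlier steps. The actual process agrees with it until the first failure. The number of steps does not depend on $n$, so it suffices to show that each step fails with vanishing probability.

**Step 1: The lower layer.** Divide the blocks of round $\tau$ into $K$ equal phases. In phase $a$, the $a$-th team of each leader is active.

Each member of an active team uses a random binary codebook, with one uniform bit per block. In each block, assign the $M$ active teams to the columns of $\boldsymbol\Phi$ by a public random permutation. A member transmits its bit in the pools marked by its team's column, and transmits 0 in the others. The lower layer thus contributes $\boldsymbol\Phi S$ to the counts, where $S$ lists the team sums. These sums are independent $\mathrm{Bin}(g+1,1/2)$ variables, and are independent across blocks.

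Once the upper layer has been decoded and subtracted, the tester sees $\boldsymbol\Phi S+\boldsymbol e$ with $e_j=Y_j-N_j$. Lemma S4 gives $\mathbb Ee_j^2=O(1)$. By Lemma S3 and the random permutation, each team sum has an estimate that is wrong with probability $O(\ell^{-4})$.

For a single team, the map from its bits to this estimate is a symmetric memoryless channel. By Fano's inequality, the entropy of the sum given its estimate is less than $\theta:=\ell^{-3}$. Define the following rates per block:

$$\rho=\frac{H_g-2\theta}g,\qquad\rho'=\max\{0,H_{g+1}-H_g-2\theta\},\qquad\chi=\rho-\rho'=(1-o(1))\frac{H_{g+1}}g.$$

Each relay sends a fresh message at rate $\rho$. The leader sends a pair consisting of a fresh message at rate $\rho'$ and an *instruction* at rate $\chi$. Instructions are specified in Step 3. In the last round they are empty.

A relay knows its own codeword. Given its own bit, the estimated sum carries at least $H_g-\theta$ nats about the other $g$ bits. By (F3), every relay therefore learns the instruction at the end of the round.

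The tester will learn the instruction one round later. It can then decode the leader's fresh message, because the estimated sum carries at least $H_{g+1}-H_g-\theta$ nats about the leader's bit. After that it decodes the $g$ relays, again by (F3). The fresh rate of the lower layer, per pool, is thus

$$\frac Mm(g\rho+\rho')\ge\frac{MH_{g+1}}m-o(1).\tag{19}$$

**Step 2: The upper layer.** Round 2 uses plain pools, in which only the free senders take part in the upper layer. A round $\tau\ge3$ uses boosted pools with parameter $\gamma_\tau$. Divide it into $M$ equal parts, one for each leader of round $\tau-1$. In each part:

- The leader's fresh *main message* selects a word from a random codebook with i.i.d. letters distributed as $q$. This word is not transmitted directly.
- For each of the leader's $K$ teams, a further fresh message of the leader selects a binary word. Given the main word, the codebook for this choice has independent Bernoulli$(q)$ letters. All $g$ relays of the team transmit the selected word.
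- The free senders transmit fresh messages, using random codebooks with Bernoulli$(q_0)$ letters.

The count in a pool is therefore $gJ+X$ plus the contribution of the lower layer.

Treat a block of $m$ pools as one channel use, with the lower layer as noise. Let $\boldsymbol q,\boldsymbol A,\boldsymbol X,\boldsymbol Y$ denote the main letters, team letters, free letters and readings in a block. The tester decodes the main message, then the team messages, then the free senders. By (F3), the total rates per pool can be

$$R_0=\tfrac1mI(\boldsymbol q;\boldsymbol Y),\qquad R_1=\tfrac1mI(\boldsymbol A;\boldsymbol Y\mid\boldsymbol q),\qquad R_2=\tfrac1mI(\boldsymbol X;\boldsymbol Y\mid\boldsymbol q,\boldsymbol A).$$

For plain pools only $R_2$ is present. Given $S$, the pools of a block are independent. The chain rule and (15) yield

$$R_0+R_1+R_2\ge\frac{I(\boldsymbol q,\boldsymbol A,\boldsymbol X;\boldsymbol Y\mid S)-H(S)}m\ge\Gamma+\tfrac12\ln\gamma_\tau-\frac{MH_{g+1}}m-o(1).\tag{20}$$

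Adding (19) and (20), the fresh rate of the round is at least $\Gamma+\frac12\ln\gamma_\tau-o(1)$. Data processing also gives

$$R_1\le I(J;gJ+X\mid q).\tag{21}$$

**Step 3: The instructions.** The relays do not know the main message. We must generate the team codebooks so that a short instruction identifies the word to be transmitted.

Let $n'=n_\tau/M$ be the length of a part. Given the main word, let $P$ be the required product law on $\{0,1\}^{n'}$. Let $P_0$ be the i.i.d. Bernoulli$(q_0)$ law. For an arbitrarily small $\xi>0$, put

$$\mathcal E=\{z:P(z)\le e^{n'(\iota+\xi)}P_0(z)\}.$$

By the law of large numbers, $P(\mathcal E)\to1$ in probability.

For each team and each value of its team message, take an independent public list of i.i.d. words from $P_0$. The lists do not depend on the main message. Generate the corresponding codeword as follows, using public randomness.

- With probability $1-P(\mathcal E)$, draw it from $P$ conditioned on the complement of $\mathcal E$.
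- Otherwise, scan the list and take the first accepted word. A word $z$ is accepted with probability $\boldsymbol 1_{\mathcal E}(z)\,e^{-n'(\iota+\xi)}P(z)/P_0(z)$.

Given the main word, these codewords are independent and have exactly the law $P$, as Step 2 requires. Each trial of the scan succeeds with probability $P(\mathcal E)e^{-n'(\iota+\xi)}$. With probability tending to 1, the word to be transmitted is therefore among the first $e^{n'(\iota+2\xi)}$ words of its list.

The instruction consists of the team message and this position, padded if necessary. The leader can compute it before round $\tau-1$ begins. The tester can compute it after decoding the upper layer of round $\tau$, as Step 1 requires. It is independent of the codebooks of round $\tau-1$, so (F3) applies to its transmission.

By (16) and (21), for small enough $\xi$ the instruction has length at most

$$\frac{n_\tau}M\Big(\frac{R_1}K+\iota+2\xi\Big)\le(1+o(1))\frac{\gamma_\tau n_\tau}{2gMK}.$$

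The team is active for $n_{\tau-1}/(mK)$ blocks of round $\tau-1$. By (14), the available length is

$$\frac{\chi\,n_{\tau-1}}{mK}=(1+o(1))\frac{\ell\,n_{\tau-1}}{2gMK}.$$

By (18), the instruction fits when $\kappa$ is small.

**Step 4: Equal message sizes.** All fresh messages are decoded with probability tending to 1. Their sizes differ between senders. Running one copy of the code for each cyclic shift of the roles, all in parallel, makes the sizes equal. It changes neither the rate nor the number of rounds. ∎

### S4.4 Choosing the sizes of the rounds

For $r=2$, Lemma S5 gives $D_1\ge\Gamma-o(1)$. This is the lower bound in (5).

For fixed $r\ge3$, take $\epsilon_r=1$, and for $3\le\tau\le r$ take

$$\epsilon_{\tau-1}=\epsilon_\tau/\ell_{\tau-1},\qquad\gamma_\tau=(1-\delta)\ell_1/\ell_{\tau-1}.$$

Condition (18) holds, and $\ln\gamma_\tau\ge\ell_2-\ell_\tau+\ln(1-\delta)$ for all $2\le\tau\le r$. Since $\epsilon_\tau\ell_\tau=\epsilon_{\tau+1}$ for $\tau<r$, we have

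$$\sum_\tau\epsilon_\tau\ell_\tau=\ell_r+1+o(1),\qquad\sum_\tau\epsilon_\tau\ge1.$$

Hence $D_{r-1}\ge\Gamma+\frac12\big(\ell_2-\ell_r-1+\ln(1-\delta)\big)-o(1)$. Letting $\delta\to0$ gives the lower bound in (6).

For unrestricted rounds, use $\lceil\ell\rceil$ coding rounds of equal size, with $\gamma_\tau=(1-\delta)\ell$ in all but the first. Then $D_\infty\ge\Gamma+\frac12\ln((1-\delta)\ell)-o(1)$. Letting $\delta\to0$ gives the lower bound in (7), and completes the proof of Theorem 2. ∎
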